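# Bounding the Value of Boolean Queries by Counting Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer and Long proved that arbitrary yes/no questions reduce the number of queries needed by an equivalence-query learner by a factor of at most $1/\log_2(4/3)$. This note derives their theorem, with its optimal constant and for arbitrary concept classes, from a short count: a class learnable with $q$ equivalence and boolean queries reaches at most $2^q(3/2)^d$ leaves of any decision tree of depth $d$. The proof examines only the learner's first query and uses no simulation, weights or voting. The same induction also improves the constant in their lower bound for PAC learning with queries.

## 1 Introduction

How much does a learner gain if, besides testing hypotheses, it may ask any yes/no question about the target? Auer and Long [2, 3] showed that it gains only a constant factor, settling a question of Maass and Turán [8]. Their proof builds a master algorithm, which runs a growing population of copies of the stronger learner and combines their hypotheses by a weighted vote.

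The proof given here replaces that construction by a count. A class that needs $d$ equivalence queries reaches all $2^d$ leaves of some decision tree of depth $d$. A class that can be learned with $q$ queries of both kinds reaches at most $2^q(3/2)^d$ of them. Comparing the two numbers gives the theorem. The first fact is a classical observation of Littlestone [6], and the second is the contribution of this note. Each is proved below in a few lines from the definitions.

Section 2 describes the model, proves the theorem, and compares the argument with earlier ones. Section 3, which is not needed for the main theorem, applies the same induction to PAC learning.

## 2 Exact learning with equivalence and boolean queries

Let $X$ be any set and let $F\subseteq\{0,1\}^X$ be a *concept class*. In the exact learning model [1], a deterministic learner tries to identify an unknown *target* $f\in F$. Two kinds of queries are considered.

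- An *equivalence query* is any function $h\in\{0,1\}^X$. If $h=f$, learning ends and this query is free. Otherwise the learner is given an adversarially chosen *counterexample*, that is, a point $x$ with $h(x)\ne f(x)$.
- A *boolean query* is any set $Q$ of concepts. The learner is told whether $f\in Q$. Membership queries are a special case.

Write $\mathrm{opt_{EB}}(F)$ for the least $q$ such that some learner identifies every target in $F$ with at most $q$ queries, whichever counterexamples it is given. Write $\mathrm{opt_E}(F)$ for the same quantity when only equivalence queries are allowed. Either may be infinite. By convention, both equal $-1$ for the empty class.

**Theorem 2.1 (Auer and Long [2])** *For every nonempty $F\subseteq\{0,1\}^X$,*
$$\mathrm{opt_E}(F)\le\frac{\mathrm{opt_{EB}}(F)}{\log_2(4/3)}.$$

The earlier bound of Maass and Turán [8], stated for membership queries, had the factor $\log_2(1+\mathrm{opt_E}(F))$ in place of the constant $1/\log_2(4/3)$. They also proved a lower bound of $\mathrm{VCdim}(F)/7$ queries. Here $\mathrm{VCdim}(F)$ is the supremum of the sizes of the finite sets *shattered* by $F$, meaning those on which $F$ realizes every labelling. Auer and Long improved that bound as well.

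**Corollary 2.2 ([2])** *For every nonempty $F\subseteq\{0,1\}^X$,*
$$\mathrm{opt_{EB}}(F)\ge\log_2(4/3)\,\mathrm{VCdim}(F).$$

The constant is optimal in both statements, by the following result. It is quoted only for context.

**Theorem 2.3 ([8]; see [2, Theorem 2.3])** *There is a sequence of classes $F_n$ with*
$$\mathrm{opt_{EB}}(F_n)\le(\log_2(4/3)+o(1))\,\mathrm{VCdim}(F_n)\le(\log_2(4/3)+o(1))\,\mathrm{opt_E}(F_n).$$

A *tree of depth $d$* is a complete binary tree with $2^d$ leaves whose internal nodes are labelled by points of $X$. A concept $f$ walks down from the root, going left at a node labelled $x$ if $f(x)=0$ and right if $f(x)=1$. A class *reaches* a leaf if the walk of one of its concepts ends there. For a class $G$, put $G_{x,b}=\{f\in G: f(x)=b\}$. Below, $d$ and $q$ are nonnegative integers.

**Lemma 2.4 (Littlestone [6])** *If $\mathrm{opt_E}(G)\ge d$, then $G$ reaches every leaf of some tree of depth $d$.*

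**Proof:** Use induction on $d$. For $d=0$ the claim is just that $G$ is nonempty.

For $d\ge1$, there is a point $x$ such that both $G_{x,0}$ and $G_{x,1}$ have $\mathrm{opt_E}\ge d-1$. Otherwise we could choose $h(x)$, for every $x$, so that $\mathrm{opt_E}(G_{x,1-h(x)})\le d-2$. A counterexample $x$ to $h$ places the target in $G_{x,1-h(x)}$, so by asking $h$ first we would learn $G$ with at most $d-1$ queries.

Label the root with such a point $x$, and attach the trees that induction gives for $G_{x,0}$ and $G_{x,1}$. □

**Lemma 2.5** *If $\mathrm{opt_{EB}}(G)\le q$, then $G$ reaches at most $2^q(3/2)^d$ leaves of any tree of depth $d$.*

**Proof:** Use induction on $q+d$. The claim is trivial if $d=0$ or $|G|\le1$, and $q=0$ forces $|G|\le 1$. Otherwise, consider the first query of an optimal learner for $G$.

*Suppose it is a boolean query $Q$.* Continuing from the two possible answers, the learner learns each of $G\cap Q$ and $G\setminus Q$ with at most $q-1$ further queries. So the number of leaves reached is at most
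$$2^{q-1}(3/2)^d+2^{q-1}(3/2)^d=2^q(3/2)^d.$$

*Suppose it is an equivalence query $h$.* Let $x$ be the label of the root. The concepts that agree with $h$ at $x$ enter one subtree of depth $d-1$. They form a subclass of $G$, so they can be learned with $q$ queries. The remaining concepts enter the other subtree. For all of them $x$ is a valid counterexample, and after receiving it the learner learns them with at most $q-1$ further queries. So the number of leaves reached is at most
$$2^{q}(3/2)^{d-1}+2^{q-1}(3/2)^{d-1}=2^q(3/2)^d.\qquad\square$$

**Proof of Theorem 2.1:** We may assume that $q=\mathrm{opt_{EB}}(F)$ is finite. For every integer $d$ with $0\le d\le\mathrm{opt_E}(F)$, the two lemmas give
$$2^d\le2^q(3/2)^d,$$
that is, $d\le q/\log_2(4/3)$. □

Corollary 2.2 needs only Lemma 2.5. If $x_1,\dots,x_d$ are shattered, then $F$ reaches every leaf of the tree whose $i$th level is labelled $x_i$.

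The proof shows where the constant comes from. Suppose one tries to prove a bound $2^qc^d$ in Lemma 2.5. The boolean case works for every $c$. The equivalence case requires exactly that $1+\frac12\le c$, and then $2/c$ is at best $4/3$.

Counting leaves of such trees is an established method. To the best of my recollection, Maass and Turán [8] already argue on Littlestone's tree; their bound amounts to $2^d\le(d+1)^q$. The closest relative of Lemma 2.5 is Bhaskar's Sauer–Shelah lemma for trees [4], which has an earlier covering form due to Rakhlin, Sridharan and Tewari [9]. In the present notation, it says that a class with $\mathrm{opt_E}\le q$ reaches at most $\sum_{i\le q}\binom di$ leaves. The split at the root in the equivalence case is borrowed from its proof. Ghazi, Golowich, Kumar and Manurangsi [5] compare a count of this kind with $2^d$ to bound the Littlestone dimension of aggregated classes. What is added here is to run the induction on the budget of a learner that has both kinds of queries, with a bound that both kinds preserve. Boolean queries then cost one extra line, however they are interleaved with the counterexamples.

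The proof in [2] adapts the Weighted Majority algorithm [7]. It specifies how copies of the learner are split, weighted and updated, and checks that each round of splitting ends. It then compares an upper bound on the total weight with a lower bound on the weight of a distinguished copy. The factors $2^q$ and $(3/4)^d$ appear in both proofs, but the present one has no state to maintain along a run. The simulation does offer something beyond the theorem: it is an explicit transformation of algorithms, which [2] also uses for a result on running time. The count concerns only numbers of queries.

## 3 PAC learning with equivalence and boolean queries

In Turán's model [10], as formulated in [2, Section 5], a possibly randomized learner may ask both kinds of queries. It may also request examples $(x,f(x))$, with $x$ drawn independently from an unknown distribution $\mathcal D$. After at most $m$ queries and examples in total, it outputs a hypothesis. For every target $f\in F$, every $\mathcal D$ and every rule for choosing counterexamples, this hypothesis must have error at most $\epsilon$ under $\mathcal D$ with probability at least $1-\delta$. Let $\mathrm{opt_{PEB}}(F,\epsilon,\delta)$ be the least possible $m$.

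Turán proved a lower bound linear in the VC-dimension. Auer and Long [2, Theorem 5.2] obtained $\mathrm{VCdim}(F)/10$ for $\epsilon,\delta\le1/24$. In that range the following theorem gives $0.31\,\mathrm{VCdim}(F)$.

**Theorem 3.1** *If $\mathrm{VCdim}(F)\ge d\ge1$, $\epsilon\ge0$ and $0\le\delta<1$, then*
$$\mathrm{opt_{PEB}}(F,\epsilon,\delta)\ge(\log_2(4/3)-\epsilon)\,d+\log_2(1-\delta).$$

**Proof:** Fix shattered points $x_1,\dots,x_d$, and let $S\subseteq F$ contain exactly one concept for each of their $2^d$ labellings. Fix a counterexample rule, depending only on the hypothesis and the target, that returns the first misclassified $x_i$ whenever there is one.

First consider a deterministic learner $A$ that uses only queries. Let $e_A(f)$ be the number of points $x_i$ misclassified by its output when the target is $f$. Suppose that the concepts of $G\subseteq S$ agree on $x_1,\dots,x_{d-k}$, and that $A$ halts within $q$ queries on every target in $G$. We claim that
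$$\sum_{f\in G}2^{-e_A(f)}\le2^q(3/2)^k.\tag{1}$$

Use induction on $q+k$. The claim is trivial if $|G|\le1$, which covers $k=0$. If $A$ halts at once, which covers $q=0$, the sum is at most $\sum_j\binom kj2^{-j}=(3/2)^k$. Otherwise, consider the first query of $A$.

- A boolean query splits $G$ into two classes. Each has parameters $(q-1,k)$ for the corresponding continuation of $A$.
- An equivalence query that is wrong on one of $x_1,\dots,x_{d-k}$ receives the same answer for all targets in $G$. So $G$ has parameters $(q-1,k)$ for the continuation of $A$.
- For any other equivalence query $h$, split $G$ at $x=x_{d-k+1}$. The concepts that agree with $h$ at $x$ have parameters $(q,k-1)$ for $A$ itself. The others all yield the counterexample $x$, and have parameters $(q-1,k-1)$ for the continuation of $A$.

In each case the inductive bounds sum to at most $2^q(3/2)^k$. This proves (1).

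Now take a PAC learner with budget $m$, and let $\mathcal D$ be uniform on $x_1,\dots,x_d$. Once its coins and the sequence of sample points are fixed, the learner is deterministic and each example is the answer to a boolean query. Apply (1) with $G=S$, $k=d$ and $q=m$, and average over the coins and sample points. Each target has $e_A(f)\le\epsilon d$ with probability at least $1-\delta$, so
$$2^d(1-\delta)2^{-\epsilon d}\le2^m(3/2)^d.$$
Taking logarithms gives the theorem. □
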